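# The Degree of Interaction Needed to Realize the Random Energy Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Independent random energies on the vertices of the $n$-cube define a dynamics that a symmetric polynomial threshold network of full degree can reproduce. The least degree that will do is determined to second order. With probability tending to one, reproducing every state transition takes degree $n/2+(1+o(1))\sqrt{(n\log n)/2}$. Reproducing the set of fixed points takes degree $n/2-(1+o(1))\sqrt{(n\log n)/2}$, whether or not extraneous fixed points are tolerated. Networks without the symmetry constraint reproduce every transition at degree $\lfloor n/2\rfloor$, so the excess in the first formula is the cost of having an energy function.**

***Index Terms*—Neural networks, random energy model, polynomial threshold elements, acyclic orientations, fixed points.**

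## I. INTRODUCTION

A recurrent network of polynomial threshold elements with symmetric interactions moves downhill on a polynomial energy function. Its dynamics are therefore described by an acyclic orientation of the hypercube (cf. Baldi [1]). The random energy model of Derrida [2] also produces an acyclic orientation, by giving the $2^n$ states independent energies.

Baldi and Venkatesh [3] linked the two systems in two ways. They observed that a network of full degree can be programmed to realize any orientation the random energy model produces. They also found that a *random* network of degree about $n/2$ already has, asymptotically, the same expected number of fixed points as that model, namely $2^n/(n+1)$. These two facts suggest a question: how much interaction does the random energy model really need?

Some orientations need full degree. If every even state is a local minimum, for instance, the coefficient of $x_1\cdots x_n$ in the energy cannot vanish. For a typical orientation the answer depends on what is to be reproduced. Informally, our result is the following.

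> To have the fixed points of the random energy model, a network needs only a fraction $n^{-1+o(1)}$ of the $2^n$ possible interaction coefficients. To have its dynamics, a network needs all but a fraction $n^{-1+o(1)}$ of them. The two critical degrees lie on opposite sides of $n/2$, each at distance asymptotic to $\sqrt{(n\log n)/2}$.

The closest earlier work concerns a single threshold element. O'Donnell and Servedio [4] showed that almost every Boolean function is the sign of a polynomial of degree $n/2+O(\sqrt{n\log n})$. Anthony [5] recently removed the error term: the degree is $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$, except with probability $\exp(-c2^{n/2}/n)$. Each neuron of the random energy model computes a uniformly random Boolean function, so one might expect the central degree here as well. This turns out to be false, because the $n$ polynomials must all be derivatives of one Hamiltonian.

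Baldi [1] bounded the number of orientations realizable at a given degree, and the easiest of our four bounds, the lower bound for fixed points, is a count of that kind. In evolutionary biology the orientation is called a fitness graph. Crona *et al.* [6] study when it forces particular interactions, and Kaznatcheev *et al.* [7] study its minimal quadratic representations. We know of no earlier determination of either critical degree.

Section II gives the definitions and two tools. Section III treats the dynamics and Section IV the fixed points. The main arguments are in the body of the paper, and the technical lemmas are proved in two appendixes.

As for notation, $\mathbf B=\{-1,1\}$, $N=2^n$, logarithms are natural, and
$$t_n=\sqrt{(n\log n)/2}.$$
We take $n$ large throughout, and "whp" means with probability tending to one. The letters $c,C$ denote positive constants independent of $n$. Functions on $\mathbf B^n$ are vectors with inner product $\langle f,g\rangle=\sum_x f(x)g(x)$, and $\delta_x$ is the unit vector at $x$. A *$\rho$-random* subset contains each element independently with probability $\rho$. Distance means Hamming distance.

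## II. NETWORKS AND THE RANDOM ENERGY MODEL

### A. Three Degrees

Write $x_I=\prod_{i\in I}x_i$, and let $\mathcal V_D$ be the span of the monomials $x_I$ with $|I|\le D$.

*Definition 1:* A *network of degree $d$* consists of real coefficients $w_I$, $1\le|I|\le d+1$, together with the asynchronous rule
$$x_i^+=\operatorname{sgn}\Big(\sum_{I\ni i}w_Ix_{I\setminus\{i\}}\Big).$$
Its Hamiltonian is $H=-\sum_Iw_Ix_I$.

This is the nonhomogeneous network of [3], with thresholds ($|I|=1$) admitted. Up to an additive constant, its Hamiltonian is an arbitrary member of $\mathcal V_{d+1}$. An update selects the end of an edge at which $H$ is smaller. The fixed points (the $0$-stable states of [3]) are the strict local minima of $H$.

In the random energy model the energies $\mathcal E(x)$, $x\in\mathbf B^n$, are i.i.d. and continuous. Only their order matters, so we take them uniform on $(0,1)$. Let $S$ be the set of local minima of $\mathcal E$.

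*Definition 2:* A function $H$ *realizes the dynamics* if $H(x)<H(y)$ for all neighbors $x,y$ with $\mathcal E(x)<\mathcal E(y)$. We write

- $d_{\rm dyn}$ for the least degree of a network whose Hamiltonian realizes the dynamics;
- $d_{\rm fix}$ for the least degree of a network whose set of fixed points equals $S$;
- $d_{\rm mem}$ for the least degree of a network whose set of fixed points contains $S$.

Clearly $d_{\rm mem}\le d_{\rm fix}\le d_{\rm dyn}$. Put $b_k=2^{-n}\binom nk$. If $k=n/2+(\sqrt\gamma+o(1))t_n$ with $\gamma>0$ fixed, Stirling's formula gives
$$\sqrt n\,b_k=n^{-\gamma+o(1)},\qquad\sum_{j>k}b_j=n^{-\gamma+o(1)},\tag{1}$$
and the same holds in the lower tail.

### B. Isolated Extrema

The local extrema of $\mathcal E$ are dependent, but they contain an independent sample of comparable density. Put $p=1/(4n)$, and call $x$ *extreme* if $\mathcal E(x)<p/2$ or $\mathcal E(x)>1-p/2$. Let $\Omega$ be one of the two parity classes of the cube, and let $T$ be the set of extreme states in $\Omega$ that have no extreme neighbor.

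*Proposition 1:* The set $T$ stochastically dominates a $1/(8n)$-random subset of $\Omega$. Given $T$, its members are independently local minima or local maxima, each with probability $1/2$. In particular, for every $A\subseteq\Omega$,
$$\mathbf P\{S\cap A=\emptyset\}\le e^{-|A|/(16n)}.\tag{2}$$

*Proof:* Fix $x\in\Omega$. Let $Z$ be the set of extreme states outside $\Omega$, and let $\Gamma(Z)$ be the set of their neighbors. The probability that $T\setminus\{x\}=T'$ given $Z$ is
$$\mathbf 1\{T'\cap\Gamma(Z)=\emptyset\}\;p^{|T'|}(1-p)^{|\Omega\setminus(\Gamma(Z)\cup T'\cup\{x\})|}.$$
Adding one state to $Z$ multiplies this by at most $(1-p)^{-n}$. By Bayes' rule, given $T\setminus\{x\}$, each neighbor of $x$ is extreme with probability at most $p(1-p)^{-n-1}\le2p$. The energy of $x$ is independent of $(Z,T\setminus\{x\})$. Hence
$$\mathbf P\{x\in T\mid T\setminus\{x\}\}\ge p(1-2pn)=1/(8n),$$
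and revealing $T$ one state at a time gives the domination. Given the set of all extreme states, each is low or high independently with probability $1/2$. This proves the second claim, and (2) follows. □

### C. Flat Kernels

A *kernel* with multiplier $(a_0,\dots,a_n)$ is the symmetric $N\times N$ matrix $K$ with $Kx_I=a_{|I|}x_I$. Its entries depend only on distance. Its norm is $\|K\|=\max_k|a_k|$, and every row has squared length
$$\sigma^2=\sum_kb_ka_k^2.$$

Our estimates must hold at all $2^n$ states at once. With the usual Fourier projections, the union bound costs a power of $n$, which would change the constant in front of $t_n$. We avoid this loss by altering the projections on $O(\sqrt n)$ levels so that all their entries become very small. The next lemma is proved in Appendix A.

*Lemma 1:* Fix $0<\epsilon<1/2$. In each of the following cases there is a kernel with the stated properties and with $\max_{x,y}|K(x,y)|\le n^{-99}$.

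a) For $D=\lfloor n/2+\sqrt{1+\epsilon}\,t_n\rfloor$: $a_k=1$ for $k>D$, $a_k=0$ for $k\le n/2$, $\|K\|\le1$, and $\sigma^2\le n^{-1-\epsilon+o(1)}$.

b) For $D=\lfloor n/2-\sqrt{1-\epsilon}\,t_n\rfloor$: $a_k=-1$ outside an interval $J$ of length $O(\sqrt n)$ with right endpoint $D$, $\|K\|\le n$, and $\sigma^2\le n^{1-\epsilon+o(1)}$.

## III. REALIZING THE DYNAMICS

### A. Cancelling the High Order Interactions

Deepening a local minimum or raising a local maximum changes no transition. We show that these moves alone can cancel all the high order coefficients of $\mathcal E$.

The first step trades sign constraints for linear ones. It belongs to the line of Wendel [8] and Cover [9]; Anthony [5, Lemma 2] makes a closely related reduction.

*Lemma 2:* Let $t$ and $v_x$, $x\in T$, be finitely many fixed vectors. Let the $s_x$ be independent uniform signs, and let $T^*$ be a $1/2$-random subset of $T$. Then
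$$\mathbf P\{t\in\operatorname{cone}(s_xv_x:x\in T)\}\ge\mathbf P\{t\in\operatorname{span}(v_x:x\in T^*)\}.$$

*Proof:* For any set $\mathcal C$ and vector $v$,
$$\mathbf 1\{t\in\mathcal C+\mathbb R_{\ge0}v\}+\mathbf 1\{t\in\mathcal C-\mathbb R_{\ge0}v\}\ge\mathbf 1\{t\in\mathcal C\}+\mathbf 1\{t\in\mathcal C+\mathbb Rv\}.$$
So the probability does not increase when a random ray is replaced by $\{0\}$ or by the whole line, each with probability $1/2$. Replace the rays one at a time. □

Take $D$ as in Lemma 1 a), and let $\mathcal W=\mathcal V_D^\perp$. Let $\Omega$ be the class on which $x_1\cdots x_n=1$. The following sampling lemma is proved in Appendix A.

*Lemma 3:* With probability at least $1-e^{-n}$, no nonzero member of $\mathcal W$ vanishes on a $1/(16n)$-random subset of $\Omega$.

*Proposition 2:* Whp some $H\in\mathcal V_D$ realizes the dynamics and agrees with $\mathcal E$ except at local extrema.

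*Proof:* Let $\Pi$ be the orthogonal projection onto $\mathcal W$, and put $v_x=\Pi\delta_x$. The $v_x$, $x\in A$, span $\mathcal W$ exactly when no nonzero member of $\mathcal W$ vanishes on $A$. Take $T$ from Proposition 1, with $s_x=-1$ at its minima and $s_x=1$ at its maxima.

By Proposition 1 and Lemmas 2 and 3, a fixed vector of $\mathcal W$ lies in $\operatorname{cone}(s_xv_x:x\in T)$ with probability at least $1-e^{-n}$. Applying this to the $2N$ vectors $\pm v_y$ shows that whp the cone is all of $\mathcal W$. There are then $\lambda_x\ge0$ with $\sum_{x\in T}\lambda_xs_xv_x=-\Pi\mathcal E$. The function
$$H=\mathcal E+\sum_{x\in T}\lambda_xs_x\delta_x$$
satisfies $\Pi H=0$ and has the required properties. □

### B. Rigidity

For the converse we show that a function realizing the dynamics must also order most nearby *nonadjacent* pairs as $\mathcal E$ does, down to a resolution of almost $1/n$. Fix $0<\epsilon<1/2$, put $m=\lfloor n^{1-\epsilon}\rfloor$, and call $\beta(x)=\lceil m\mathcal E(x)\rceil$ the *grade* of $x$. The next lemma is proved in Appendix B.

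*Lemma 4:* There is an integer $l=l(\epsilon)\ge5$ for which the following holds whp. For every $H$ realizing the dynamics, at most $2^8Nn^{l-4}$ pairs $(x,y)$ at distance $l$ satisfy both $\beta(y)\ge\beta(x)+l$ and $H(y)\le H(x)$.

We also need a variant of Cover's recursion [9] for ordered labels.

*Lemma 5:* Let $\varphi_{x,i}$, $1\le x\le u$, $1\le i\le m$, be linear functionals on a real space of dimension $k$. Call $\beta\in\{1,\dots,m\}^u$ *feasible* if some $H$ satisfies, for all $x$,
$$\varphi_{x,i}(H)<0\quad(i\le\beta_x-l),\qquad\varphi_{x,i}(H)>0\quad(i\ge\beta_x+l).\tag{3}$$
The number of feasible vectors is at most
$$F(u,k)=\sum_{j=0}^k\binom uj m^j(2l)^{u-j}.$$

*Proof:* We use induction on $u$, the case $u=0$ being trivial. Fix feasible labels for the first $u-1$ indices, and let $\mathcal C$ be the convex set of their solutions. Suppose they can be extended, and let $\beta^-$ and $\beta^+$ be the least and greatest possible last labels. If $\beta^-+l\le i\le\beta^+-l$, then $\varphi_{u,i}$ takes both signs on $\mathcal C$. So the number of extensions is at most $2l$ plus the number of $i$ for which $\varphi_{u,i}\ne0$ and $\mathcal C$ meets $\ker\varphi_{u,i}$.

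Sum over the first $u-1$ labels, applying the induction hypothesis to the whole space and to each kernel. The total is at most $2lF(u-1,k)+mF(u-1,k-1)=F(u,k)$. □

The resulting bound applies to every linear family of Hamiltonians.

*Proposition 3:* Let $\mathcal V$ be any fixed linear space of functions on $\mathbf B^n$ of dimension $k\le N(1-n^{-1+2\epsilon})$. Whp no member of $\mathcal V$ realizes the dynamics.

*Proof:* For each orientation realizable in $\mathcal V$, fix one realization $H$. Let $A_i(x)$ be the set of states of grade $i$ at distance $l$ from $x$. Independently of $\mathcal E$, choose an $n^{-2}$-random set $Z$ of *anchors*. By the Chernoff bound, whp $|Z|\le2Nn^{-2}$, every $A_i(x)$ has at least $n^{l-1}$ members, and every $A_i(x)$ meets $Z$. Choose $z_i(x)$ uniformly from $A_i(x)\cap Z$, and set
$$\varphi_{x,i}(H)=H(z_i(x))-H(x).$$

Call $x$ *bad* if the chosen realization violates (3) at $x$, with $\beta_x=\beta(x)$. Given $\mathcal E$, symmetry shows that each member of $A_i(x)$ is chosen as $z_i(x)$ with probability at most $1/|A_i(x)|$. When the sets $A_i(x)$ are large and the conclusion of Lemma 4 holds, the conditional expected number of bad states is therefore $O(Nn^{-3})$. Thus, outside an event of probability $o(1)$, realizability implies that the grades are feasible on some set $U$ that is disjoint from $Z$ and has $|U|\ge N-3Nn^{-2}$.

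Now condition on $Z$, on the energies in $Z$, and on the $z_i(x)$. The functionals are fixed, and the grades outside $Z$ are still independent and uniform. For a fixed $U$ of size $u$ we have $u-k\ge Nn^{-1+2\epsilon}/2$. By Lemma 5, the grades on $U$ are feasible with probability at most
$$\sum_{j\ge u-k}\binom uj\Big(\frac{2l}m\Big)^j\le\sum_{j\ge u-k}\Big(\frac{2elN}{mj}\Big)^j\le e^{-N/n},$$
since the last base is $O(n^{-\epsilon})$. There are only $\exp(O(Nn^{-2}\log n))$ choices of $U$. □

### C. The Critical Degree

*Theorem 1:* As $n\to\infty$,
$$\frac{d_{\rm dyn}-n/2}{\sqrt{(n\log n)/2}}\longrightarrow1\quad\text{in probability.}$$

*Proof:* Fix $0<\epsilon<1/3$. Proposition 2 gives $d_{\rm dyn}\le n/2+\sqrt{1+\epsilon}\,t_n$ whp. For $D=\lfloor n/2+\sqrt{1-3\epsilon}\,t_n\rfloor$, the space $\mathcal V_D$ has codimension $Nn^{-1+3\epsilon+o(1)}$ by (1). Proposition 3 then gives $d_{\rm dyn}\ge D$ whp. □

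Suppose now that symmetry is dropped, so that each neuron may take the sign of its own polynomial in the other $n-1$ variables. Let $d_{\rm asym}$ be the least degree at which such a network has the transitions of the random energy model.

*Corollary 1:* $(d_{\rm dyn}-d_{\rm asym})/t_n\to1$ in probability.

*Proof:* The edges in one direction are disjoint, so the rule of each neuron is a uniformly random Boolean function of $n-1$ variables. The theorem of Anthony quoted in Section I and a union bound over the neurons give $\lfloor(n-1)/2\rfloor\le d_{\rm asym}\le\lceil(n-1)/2\rceil$ whp. □

## IV. REALIZING THE FIXED POINTS

Here we first build a landscape that has the right fixed points and is zero almost everywhere. We then approximate it uniformly by a polynomial.

*Definition 3:* Let the states carry i.i.d. labels. A random function $f:\mathbf B^n\to[-3,3]$ is *sparse and local* if

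- each $f(x)$ is determined by the labels within distance $5$ of $x$;
- the law of $f$ is invariant under the automorphisms of the cube;
- $\mathbf Ef(x)^2\le n^{-1+o(1)}$.

The approximation step is the following lemma, proved in Appendix A.

*Lemma 6:* Let $f$ be sparse and local, and take $D$ as in Lemma 1 b). Whp some $G\in\mathcal V_D$ satisfies $\|G-f\|_\infty<1/2$.

*Proposition 4:* There is a sparse and local $f$ with values in $\{0,1,2,3\}$ such that $f^{-1}(3)=S$ and, whp, every $x\notin S$ has a neighbor $y$ with $f(y)>f(x)$.

*Proof:* Label $x$ by $(\mathcal E(x),\omega(x))$, where the $\omega(x)$ are further independent uniform variables. Let $\varrho(x)$ be the distance from $x$ to $S$. A sphere of radius $3$ lies in one parity class, so by (2) it misses $S$ with probability at most $e^{-cn^2}$. Hence whp $\varrho\le3$ everywhere.

If $1\le\varrho(x)\le3$, let $\pi(x)$ be the neighbor $y$ of least $\omega$ among those with $\varrho(y)=\varrho(x)-1$. Put $f=3-\varrho$ on $S$ and on the image of $\pi$, and put $f=0$ elsewhere. Then $f^{-1}(3)=S$, and
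$$f(\pi(x))=4-\varrho(x)>f(x).$$
The law of $f$ is invariant. The value $f(y)$ is determined by $S$ within distance $4$ of $y$ and by $\omega$ within distance $2$, and hence by the labels within distance $5$.

It remains to check sparsity. Call $y$ *marked* if $\omega(y)\le(\log^2n)/n$. Except with probability $e^{-c\log^2n}$, a given state $x$ has at least $(\log^2n)/2$ marked neighbors. These have at least $cn\log^2n$ distinct neighbors, all of one parity. By (2), one of the latter lies in $S$, except with probability $e^{-c\log^2n}$. In that case either $\varrho(x)\le1$, or $\varrho(x)=2$ and $\pi(x)$ is marked.

The support of $f$ therefore consists of $S$, marked states, and the images of exceptional states. By invariance,
$$\mathbf P\{f(y)\ne0\}\le\frac1{n+1}+\frac{\log^2n}n+2e^{-c\log^2n}.\qquad\square$$

*Theorem 2:* As $n\to\infty$, both
$$\frac{n/2-d_{\rm fix}}{\sqrt{(n\log n)/2}}\quad\text{and}\quad\frac{n/2-d_{\rm mem}}{\sqrt{(n\log n)/2}}$$
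tend to $1$ in probability.

*Proof:* Fix $0<\epsilon<1/2$. Apply Lemma 6 to the function of Proposition 4. Since $f$ is integer valued, $G$ preserves every strict inequality between its values. No two members of $S$ are adjacent, so each is a strict local minimum of $-G$. Every other state has a strictly lower neighbor. Thus whp
$$d_{\rm mem}\le d_{\rm fix}\le n/2-\sqrt{1-\epsilon}\,t_n.$$

For the converse take $D=\lfloor n/2-\sqrt{1+\epsilon}\,t_n\rfloor$. By (1), $\dim\mathcal V_D=\alpha N$ with $\alpha=n^{-1-\epsilon+o(1)}$. A small perturbation within $\mathcal V_D$ removes ties between neighbors and keeps all strict local minima, so we may assume there are no ties. The $nN/2$ edges define hyperplanes that cut $\mathcal V_D$ into at most
$$\big(en/(2\alpha)\big)^{\alpha N}=e^{o(N/n)}$$
regions, and the fixed points are the same throughout a region.

In each region at least $N/2$ states are not fixed points, and at least $N/4$ of these have a common parity. By (2), $S$ avoids them with probability at most $e^{-N/(64n)}$. A union bound gives $d_{\rm mem}\ge D$ whp. □

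## V. CONCLUSION

The fixed points of the random energy model can be programmed, with no extraneous ones, using a vanishing fraction of the interaction coefficients. Its dynamics require almost all of them. The central degree, where random networks match the expected number of fixed points, lies asymptotically midway between the two critical degrees.

We have determined the two critical fractions only up to factors $n^{o(1)}$. Their exact orders remain open, as does the size of $d_{\rm fix}-d_{\rm mem}$. Proposition 2 also gives no bound on the coefficients, and it would be of interest to know what normalized margin of stability is possible just above the critical degree.

## APPENDIX A
## FLAT KERNELS AND THEIR USES

Put $L=200$ and $s=2\lceil\sqrt n\rceil$. A *band* is a set of $(L+1)s$ consecutive integers in $[0,n]$. The *central band* begins at $\lfloor n/2\rfloor+1$, and on it $b_k\ge c/s$.

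*Lemma A.1:* Let $J$ be a band beginning at $k_0$, and let $\nu$ be a real function on $\{0,\dots,n\}$. There is a function $\nu'$ supported on $J$ such that $\nu-\nu'$ is orthogonal to both $q(k)$ and $(-1)^kq(k)$ for every polynomial $q$ of degree at most $L$, and
$$\max_k|\nu'(k)|\le\frac Cs\sum_j\Big(1+\frac{|j-k_0|}s\Big)^L|\nu(j)|.\tag{4}$$

*Proof:* By linearity we may take $\nu$ to be a unit mass at $j$. The band splits into $s$ progressions of $L+1$ terms with the even difference $s$, and $s/2$ of them have the parity of $j$. On each of these, take the Lagrange weights that evaluate a polynomial of degree at most $L$ at $j$. They are bounded by $C(1+|j-k_0|/s)^L$. Average over the $s/2$ progressions. □

Using the central band and a unit mass, we obtain one consequence for later use. If $q$ has degree at most $L$ and is nonnegative on $\{0,\dots,n\}$, then
$$q(k)\le C\Big(1+\frac{|k-n/2|}{\sqrt n}\Big)^L\sum_jb_jq(j).\tag{5}$$

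*Proof of Lemma 1:* If $x$ and $y$ are at distance $r$, then
$$K(x,y)=\sum_ka_kb_kq_r(k).$$
Here $q_r$ is the Krawtchouk polynomial of degree $r$, normalized by $q_r(0)=1$, and $q_{n-r}(k)=(-1)^kq_r(k)$ (cf. [10, Ch. 5]).

Suppose $a_kb_k=\pm(\nu(k)-\nu'(k))$, with $\nu'$ as in Lemma A.1. Then the entries at distances $r\le L$ and $r\ge n-L$ vanish. Every other entry occurs $\binom nr\ge n^{200}$ times in its row, so its absolute value is at most $\sigma n^{-100}$. The entry bound therefore follows from the stated bounds on $\sigma$.

a) Take $\nu(k)=b_k\mathbf 1\{k>D\}$, the central band, and $a_k=(\nu(k)-\nu'(k))/b_k$. By (1), the mass of $\nu$ is $\tau=n^{-1-\epsilon+o(1)}$. By the Cauchy–Schwarz inequality and the boundedness of standardized binomial moments, the sum in (4) is $O(\sqrt\tau)$. Hence $|a_k|=O(\sqrt\tau)$ on the band, and $\sigma^2=O(\tau)$.

b) Take $\nu(k)=b_k$, the band $J$ ending at $D$, and $a_k=-1+\nu'(k)/b_k$. The sum in (4) is $O((\log n)^{L/2})$, and $sb_k=n^{-1+\epsilon+o(1)}$ on $J$. Hence $|a_k|\le n^{1-\epsilon+o(1)}$ and $\sigma^2\le n^{1-\epsilon+o(1)}$. □

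We use three standard inequalities.

- **(I1)** [11, Thm. 6.10]. If $F$ is a convex $\lambda$-Lipschitz function of independent variables in $[0,1]$, then $\mathbf P\{F>\mathbf EF+t\}\le e^{-t^2/(2\lambda^2)}$.
- **(I2)** [12, Thm. 1.1]. Consider a sum of independent positive semidefinite matrices of order at most $N$, each of norm at most $R$. If its mean is $\lambda$ times the identity, it is singular with probability at most $Ne^{-\lambda/(8R)}$.
- **(I3)** [13, Thm. 2]. Let $F$ be a function of independent variables $X_v$, and let $F^{(v)}$ be obtained by resampling $X_v$. Put $V=\sum_v\mathbf E[(F-F^{(v)})^2\mid X]$. Then $\|F-\mathbf EF\|_{L^q}\le C\sqrt q\,\|\sqrt V\|_{L^q}$ for $q\ge2$, with $C$ absolute.

*Proof of Lemma 3:* We run the golfing scheme of Gross [14] with the kernel of Lemma 1 a). Put $\rho=1/(16n)$, $M=\lceil3\log_2n\rceil$, and $\rho'=\rho/(2M)$. Note that $\sigma^2\le\rho'/64$ and $2/\rho'\le n^2$. We may assume that the sample contains independent subsets $T_0,\dots,T_M$ of $\Omega$, where $T_0$ is $\rho/2$-random and the others are $\rho'$-random. Let $\mathcal W'$ consist of the members of $\mathcal W$ that vanish on $T_1\cup\dots\cup T_M$.

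Fix $x$, and define
$$r_0=K\delta_x,\qquad r_j=2K\big[(\mathbf 1_\Omega-\mathbf 1_{T_j}/\rho')\,r_{j-1}\big].$$
Write $\chi=x_1\cdots x_n$, so that $2\cdot\mathbf 1_\Omega=1+\chi$. If $g\in\mathcal W$, then $Kg=g$. Also $\chi g$ has degree less than $n/2$, so it is orthogonal to the range of $K$. For $g\in\mathcal W'$ it follows that
$$\langle g,r_j\rangle=\langle(1+\chi)g,r_{j-1}\rangle=\langle g,r_{j-1}\rangle=\dots=g(x).\tag{6}$$

We claim that, with probability at least $1-e^{-n^2}$, for all $x$ and all $j\le M$,
$$\|r_j\|_2\le2^{-j},\qquad\|r_j\|_\infty\le n^{-95}.\tag{7}$$
This holds for $j=0$. Assume it for $j-1$, and condition on the earlier sets. Each coordinate of $r_j$ is a sum of independent centered terms whose squared ranges total at most $n^{-194}$. By Hoeffding's inequality, the second bound fails with probability at most $2Ne^{-2n^4}$. Next,
$$\mathbf E\|r_j\|_2^2\le\frac{4\sigma^2}{\rho'}\|r_{j-1}\|_2^2\le4^{-j-1}.$$
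The norm $\|r_j\|_2$ is a convex function of $\mathbf 1_{T_j}$ with Lipschitz constant at most $n^{-93}$. Since $2^{-j-1}\ge n^{-3}/4$, (I1) shows that the first bound fails with probability at most $e^{-n^4}$. A union bound proves the claim.

Suppose (7) holds and $\mathcal W'\ne\{0\}$. By (6), $|g(x)|\le n^{-3}\|g\|_2$ for all $x$ and all $g\in\mathcal W'$. The quadratic form $\sum_{x\in T_0}g(x)^2$ on $\mathcal W'$ is thus a sum of independent forms of norm at most $n^{-6}$. Its mean is $(\rho/4)\|g\|_2^2$, because $\chi g\perp g$. By (I2), it is singular with probability at most $Ne^{-cn^5}$. □

*Proof of Lemma 6:* Take the kernel of Lemma 1 b), so that $I+K$ maps into $\mathcal V_D$. The approximation $(I+K)f$ has error $\xi=Kf$. We show that $\xi$ is small at almost every state, and then correct it at the remaining ones.

*Step 1: The error at one state.* By invariance, the covariance matrix of $f$ is a kernel. It vanishes beyond distance $10$, so its multiplier $q(k)$ is a polynomial of degree at most $10$. This polynomial is nonnegative on $\{0,\dots,n\}$, and $\sum_kb_kq(k)=\operatorname{var}f(x)$. By (5), $q\le n^{-1+o(1)}$ on $J$. Therefore
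$$\operatorname{var}\xi(x)=\sum_kb_ka_k^2q(k)\le\operatorname{var}f(x)+\sigma^2\max_Jq\le n^{-\epsilon+o(1)}.$$
Since $a_0=-1$, we also have $|\mathbf E\xi(x)|=|\mathbf Ef(x)|\le n^{-1/2+o(1)}$.

Fix $j\ge3$. The joint cumulant of $f(y_1),\dots,f(y_j)$ is bounded by a constant $C_j$. It vanishes unless the $y_i$ are connected by links of length at most $10$. At most $C_jn^{10(j-1)}$ connected tuples have a given entry in a given place. By the arithmetic–geometric mean inequality, the $j$th cumulant of $\xi(x)$ is bounded in absolute value by
$$C_jn^{10(j-1)}\sum_y|K(x,y)|^j\le C_jn^{10(j-1)-99(j-2)+1}\le C_jn^{-j}.$$
Thus for every fixed $j\ge1$ the $j$th cumulant is $O(n^{-j\epsilon/3})$, and hence so is the $j$th moment. By Markov's inequality, for every fixed $A$,
$$\mathbf P\{|\xi(x)|>1/32\}=O(n^{-A}).\tag{8}$$

*Step 2: A moment bound.* Changing the label at $v$ changes $f$ by at most $6$, and only on the ball $B(v)$ of radius $5$, which has at most $n^5$ points. Let $h_v$ be the resulting change in $\xi$. Then $\|h_v\|_\infty\le6n^{-94}$. By the Cauchy–Schwarz inequality, for any vector $g$,
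$$\sum_v\langle g,h_v\rangle^2\le36n^5\sum_v\sum_{z\in B(v)}(Kg)(z)^2\le36n^{12}\|g\|_2^2.$$
Similarly $h_v(y)^2\le36n^5\sum_{z\in B(v)}K(y,z)^2$. The matrix $(h_v(y)^2)_{v,y}$ therefore has row and column sums at most $36n^{11}$, so
$$\sum_v\Big(\sum_y|g(y)|h_v(y)^2\Big)^2\le Cn^{22}\|g\|_2^2.$$

Let $\psi$ be a fixed smooth function that has bounded first and second derivatives and vanishes on $[-\eta,\eta]$, where $\eta>0$. Let $F=\sum_y\gamma_y\psi(\xi(y))$, with deterministic $\gamma_y$. States with $|\xi(y)|<\eta/2$ contribute nothing to $F-F^{(v)}$. Apply Taylor's formula at the other states, and use the last two displays for the linear terms and the remainders. Then (I3) with $q=n$ gives
$$\|F-\mathbf EF\|_{L^n}\le Cn^{12}\Big\|\Big(\sum_y\gamma_y^2\,\mathbf 1\{|\xi(y)|\ge\eta/2\}\Big)^{1/2}\Big\|_{L^n}.\tag{9}$$

*Step 3: The correction.* Choose $0\le\psi\le1$ with $\psi(t)=0$ for $|t|\le1/32$ and $\psi(t)=1$ for $|t|\ge1/16$. Put
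$$Y_x=\sum_yK(x,y)^2\psi(\xi(y)).$$
Since $\sum_yK(x,y)^4\le n^{-197}$, (8) and (9) give $\|Y_x\|_{L^n}\le n^{-80}$.

Next choose a smooth $\phi$ with $\phi(t)=0$ for $|t|\le1/8$, with $\phi(t)=t$ for $|t|\ge1/4$, and with $|t-\phi(t)|\le1/4$ everywhere. Put $F_x=\sum_yK(x,y)\phi(\xi(y))$. By invariance and Step 1, $\mathbf EF_x=-\mathbf E\phi(\xi(x))=o(1)$. By (9),
$$\|F_x-\mathbf EF_x\|_{L^n}\le Cn^{12}\big\|\sqrt{Y_x}\big\|_{L^n}\le1/n.$$
Hence $|F_x-\mathbf EF_x|>1/8$ with probability at most $(8/n)^n$, and whp $\max_x|F_x|<1/4$.

Finally take $G=(I+K)(f-\phi(\xi))\in\mathcal V_D$. Then $G(x)-f(x)=\xi(x)-\phi(\xi(x))-F_x$, which is less than $1/2$ in absolute value. □

## APPENDIX B
## THE RIGIDITY LEMMA

Put $h=\lceil16/\epsilon\rceil$, $l=7h$, and $\theta=1/m$. Note that $n^{-1}\le\theta n^{-\epsilon}$.

For disjoint sets of states $X,Y$, consider the bipartite graph joining $x\in X$ to $y\in Y$ when they are at distance $l$. Let $e(X,Y)$ be its number of edges. Call $(X,Y)$ *linked* if, for each $1\le j\le m-l$, the cube contains a shortest path $v_0,\dots,v_l$ with $v_0\in X$, $v_l\in Y$, and
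$$\beta(v_i)=j+i\qquad(0<i<l).$$
We show that whp every sufficiently dense pair is linked.

Partition the cube into at most $(2n)^8$ *classes*, each of minimum distance at least $17$. The cosets of a shortened $8$-error-correcting BCH code will do [10, Ch. 9]. At distance $i$ from any state, a class has at most
$$n^{\max(i-8,\,0)}\tag{10}$$
members. Indeed, two difference sets of size $i$ that share $\max(i-8,0)$ coordinates give states at distance at most $16$.

Call $(X,Y)$ *regular* if $X$ and $Y$ each lie in a class, the bipartite graph is connected, and its maximum degree $\Lambda$ satisfies
$$\Lambda\ge n^{l-15},\qquad e(X,Y)\ge n^{-\epsilon/4}\Lambda(|X|+|Y|).\tag{11}$$

*Lemma B.1:* If $e(X,Y)>2^8n^{l-6}(|X|+|Y|)$, then some pair $X'\subseteq X$, $Y'\subseteq Y$ is regular.

*Proof:* By averaging over pairs of classes, we may assume that $X$ and $Y$ each lie in a class and that
$$M:=e(X,Y)>\Delta(|X|+|Y|),\qquad\Delta=n^{l-14}.$$
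Sort the vertices by dyadic ranges of degree. There are sets $X_1,Y_1$, with degrees in $[A,2A)$ and $[B,2B)$ respectively, for which $e(X_1,Y_1)\ge M/\lambda$, where $\lambda=O(\log^2n)$. Then
$$|X_1|\le M/A,\qquad|Y_1|\le M/B,\qquad A,B\ge\Delta/(2\lambda).$$
Suppose $A\le B$, the other case being symmetric. Since $B\le|X|$, we have $M/B\ge\Delta$.

Keep each member of $X_1$ independently with probability $A/B$, and keep all of $Y_1$. By the Chernoff bound, with positive probability the resulting graph has at most $3M/B$ vertices, at least $AM/(2\lambda B)$ edges, and maximum degree at most $4A$. Some component then has at least $A/(6\lambda)$ edges per vertex. This component is regular. □

*Lemma B.2:* A fixed regular pair with $|X|+|Y|=u$ fails to be linked with probability at most $m\exp(-cun^{\epsilon/4})$.

*Proof:* We select a family of paths with small overlaps and apply Janson's inequality. The selection uses the device of discarding popular subsets, familiar from work on sunflowers [15].

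*Selection of paths.* Each edge of the bipartite graph has a *difference set* of $l$ coordinates. Call a nonempty set $R$ of coordinates *heavy at a vertex* if it lies in the difference sets of more than $\Lambda n^{-(1-\epsilon/2)|R|}$ edges at that vertex. By double counting, at most $2^ln^{(1-\epsilon/2)k}$ sets of size $k$ are heavy at any one vertex.

For each end of an edge, choose a maximal family of disjoint subsets of its difference set that are heavy at that end. Call their union the *core* at that end. Count difference sets by choosing first the heavy sets and then the remaining coordinates. This shows that at most $Cn^{l-\epsilon l/6}\le Cn^{l-18}$ edges at any vertex have a core there of size $l/3$ or more. By (11), at least half of all edges have both cores smaller than $l/3$.

Each such edge has at least $2h$ difference coordinates outside both cores. Choose for it one shortest path whose first $h$ and last $h$ steps use only these coordinates. By maximality, no nonempty subset of the first $h$ coordinates is heavy at the starting point. The same holds for the last $h$ coordinates at the endpoint.

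Now give each state a uniformly random *role* in $\{1,\dots,l-1\}$, and keep the paths whose $i$th state has role $i$ for all $0<i<l$. Fix an assignment for which the remaining family $\mathcal P$ has at least $c\,e(X,Y)$ paths.

*Overlaps.* We claim that the number of paths of $\mathcal P$ through $k\ge1$ prescribed interior states is at most
$$\Lambda\theta^kn^{-\epsilon/2}.\tag{12}$$
Let $i\le i'$ be the least and greatest roles of these states. We may assume that the roles are distinct, so that $k\le i'-i+1$.

*Case 1: $i\ge8$ and $i'\le l-8$.* By (10), the number of choices for the two ends is at most
$$n^{i-8}n^{l-i'-8}\le n^{l-15-k}\le\Lambda\theta^kn^{-\epsilon}.$$

*Case 2: $i<8$ and $i'\le h$.* The starting point is determined, by (10), and hence so is the set of the first $i'$ coordinates. If any path qualifies, this set is not heavy. The count is then at most
$$\Lambda n^{-(1-\epsilon/2)i'}\le\Lambda(\theta n^{-\epsilon/2})^k.$$

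*Case 3: $i<8$ and $i'>h$.* The starting point is again determined. The number of choices for the endpoint is at most
$$n^{l-i'}\le\Lambda n^{15-i'}\le\Lambda\theta^kn^{15-\epsilon h}\le\Lambda\theta^k/n.$$

The case $i'>l-8$ is the mirror image of Cases 2 and 3. This proves (12).

*Janson's inequality.* Fix $j$. Call a state *open* if its grade is $j$ plus its role. States are open independently with probability $\theta$. The expected number of paths of $\mathcal P$ whose interior states are all open is $\mu=|\mathcal P|\theta^{l-1}$. By Janson's inequality [16, Thm. 2.14], there is no such path with probability at most $\exp(-\mu^2/(2\bar\Delta))$. Here $\bar\Delta$ is the sum, over ordered pairs of paths sharing an interior state (equal pairs included), of the probability that both are open.

By (12),
$$\bar\Delta\le2^l|\mathcal P|\Lambda n^{-\epsilon/2}\theta^{2(l-1)}.$$
By (11), it follows that $\mu^2/\bar\Delta\ge cun^{\epsilon/4}$. Sum over $j$. □

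*Proof of Lemma 4:* A regular pair with $u$ vertices has $u\ge\Lambda\ge n$. It forms a connected set in a graph with $2N$ vertices and degrees at most $n^l$. There are therefore at most $2N(en^l)^u=e^{O(u\log n)}$ such pairs. By Lemma B.2, whp every regular pair is linked. By Lemma B.1, whp every pair that is not linked satisfies
$$e(X,Y)\le2^8n^{l-6}(|X|+|Y|).\tag{13}$$

Assume this, and let $H$ realize the dynamics. List the $N$ states in increasing order of $H$, breaking ties by decreasing energy. In every pair $(x,y)$ to be counted, $y$ precedes $x$.

Fix $j\le m-l$ and a dyadic interval of the list. Let $Y$ consist of the states of grade at least $j+l$ in its first half, and let $X$ consist of the states of grade $j$ in its second half. If $(X,Y)$ were linked, then $\mathcal E$, and hence $H$, would increase strictly along a path from $X$ to $Y$. This contradicts the order of the list, so (13) applies.

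Every pair to be counted lies in one of these sets $X\times Y$. For each $j$, the sizes $|X|+|Y|$ sum to at most $nN$ over the dyadic intervals. The number of pairs is thus at most $m\cdot nN\cdot2^8n^{l-6}\le2^8Nn^{l-4}$. □
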